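# The minimax cost of combining regression with factor analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In genomics studies such as AGEMAP, latent factors are estimated and removed in order to sharpen the test for each gene. Perry and Pillai asked how many degrees of freedom this consumes. They left open whether the adjusted tests are valid, and what happens when genes have different error variances. We determine the least that a valid adjustment can cost. The errors are independent and normal, and nothing is assumed about their variances, the loadings, or the strengths of the factors. Call a gene lost if its variance estimate has efficiency below $\theta$ relative to an oracle. Suppose there are $m$ genes, $n$ residual degrees of freedom and $r=o(n)$ factors. If $\log m=o(n)$, the minimax number of lost genes is $r/(1-\theta)$, up to rounding and lower-order terms. If $\log m$ is proportional to $n$, there is a sharp transition at $\theta=m^{-2/n}$. Below it the number is of order $r$. Above it the number is a power of $m$, whose exponent we compute. Adjustment by the singular value decomposition can lose order $r\sqrt{m/n}$ genes, whatever nonnegative degrees of freedom are assigned to it. When $r\log m=o(n)$, the optimal count is attained in polynomial time.

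## 1. Introduction

The AGEMAP data analyzed by Perry and Pillai (2013) consist of $m=17{,}864$ expression levels for each of $N=39$ mice. The aim is to find the genes whose activity changes with age. The analysis uses the bilinear model
$$
\tilde Y=XB^{\mathrm T}+UV^{\mathrm T}+E,\qquad U^{\mathrm T}X=0,
$$
where $X$ holds $p$ observed covariates and $U$ holds $r$ latent ones. (A term for column covariates can be parametrized to be orthogonal to $X$, and is then part of $UV^{\mathrm T}$.) Removing two estimated factors raised the number of genes significant at level $0.001$ from 19 to 514.

We take the entries of $E$ to be independent and normal, with unknown variance $\sigma_j^2>0$ in column $j$. Let $z_j$ be the least squares estimate of the coefficient of interest for gene $j$, scaled to have variance $\sigma_j^2$. Let $y_j\in\mathbb R^n$, with $n=N-p$, be the regression residual written in an orthonormal basis. Then
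$$
z_j\sim N(\beta_j,\sigma_j^2),\qquad y_j=\mu_j+\sigma_j\varepsilon_j,\qquad \varepsilon_j\sim N(0,I_n),
$$
with all the $z_j$ and $\varepsilon_j$ independent. The matrix $M=[\mu_1\cdots\mu_m]$ has rank at most $r$. Testing $\beta_j=0$ requires an estimate of $\sigma_j^2$ from $Y=[y_1\cdots y_m]$.

### 1.1. The problem

An oracle who knew $M$ would use $S_j^2=\sigma_j^2|\varepsilon_j|^2/n$, and $(z_j-\beta_j)/S_j$ would have the $t_n$ distribution. Call a possibly randomized estimator $(\hat\sigma_j^2)$ **$\eta$-conservative** if
$$
P(\hat\sigma_j^2<S_j^2)\le\eta
$$
for every $j$, all variances, and every $M$, of any rank. Adding $\eta$ to the $t_n$ tail probability of $|z_j|/\hat\sigma_j$ then gives a $p$-value that is valid in finite samples.

Validity alone is easy to obtain, since the unadjusted $t$-test has it. What matters is how much of the oracle's precision can be kept. Define the **efficiency** for gene $j$ by
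$$
\mathrm{eff}_j=\mathbb E\min\{1,S_j^2/\hat\sigma_j^2\}.
$$
The ratio $S_j^2/\hat\sigma_j^2$ is the factor by which the squared $t$-statistic falls short of the oracle's. For $0<\theta<1$, the minimax number of lost genes is
$$
L=\inf_{\eta\text{-conservative}}\ \ \sup_{\operatorname{rank}M\le r,\ \sigma}\ \#\{j:\mathrm{eff}_j<\theta\}.
$$
Some genes must be lost, because a factor that acts on one gene cannot be told from that gene's noise. The question is whether weak factors can damage many more.

### 1.2. Previous work

The classical answers count degrees of freedom for the truncated singular value decomposition (SVD).

- Gollob (1968) counts parameters, giving $r(n+m-r)=rm+r(n-r)$. This is what would be spent if every gene gave up $r$ degrees of freedom and $r$ genes gave up all the rest.
- Mandel (1971) uses the expected sum of squares removed from pure noise, about $r(\sqrt n+\sqrt m)^2$. The excess over Gollob's count equals the degrees of freedom of about $2r\sqrt{m/n}$ further genes.
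- Perry and Pillai (2013) allocate degrees of freedom to individual test directions. Their formulas are asymptotic and assume a common error variance. They are conjectural for factors below the spectral phase transition, and the $t$ approximation is supported by simulation.

Later work obtains oracle inference with gene-specific variances when the factors can be recovered. Wang et al. (2017) assume pervasive factors. McKennan and Nicolae (2019) assume bounded loadings, comparable variances, and a loading Gram matrix with eigenvalues at least of order $m/n$. Both papers allow factors correlated with $X$, which we do not. Bai and Ng (2023) and Fan, Yan and Zheng (2024) treat weaker factors for which principal components remain consistent. Zhu (2019) shows that entries of the signal cannot be estimated consistently when the factors are weaker still. We know of no bound on $L$ without conditions of this kind.

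Two of our constructions regress each gene on other genes. At the population level this goes back to Guttman (1956), who studied squared multiple correlations as bounds for communalities. Schölkopf et al. (2016) and Aschard et al. (2017) use other responses as covariates in applications. Kelner et al. (2024) rescale covariates iteratively to make sparse regression efficient under a diagonal plus low-rank covariance, and Section 5 uses that idea. It is also well known that sparsity can reveal a factor which principal components miss (Johnstone and Lu, 2009). We assume no sparsity.

### 1.3. Our contribution

Theorem 3.1 determines $L$ when $r=o(n)$ and $\log m=O(n)$.

If $\log m=o(n)$, the losses of efficiency beyond a vanishing allowance per gene sum to at most $(1+o(1))r$, and this is best possible. In this sense $r$ factors cost $r$ genes, as Gollob's count suggests. If $\log m$ is proportional to $n$, every efficiency below $m^{-2/n}$ is attainable for all but $O(r)$ genes. Every higher efficiency fails for a power of $m$. The further $r\sqrt{m/n}$ genes in Mandel's count are a real cost of the SVD, but other methods can do better.

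Section 2 collects the facts we need about regressing genes on each other. Section 3 proves the main theorem, and Section 4 treats the SVD. Section 5 gives a polynomial-time estimator, and Section 6 is a discussion. The lemmas are proved in the Appendix. Throughout, $C$ denotes an absolute constant that may change from line to line.

## 2. Reduction to Regression on Other Genes

For a set $A$ of genes and $j\notin A$, let $R_j(A)$ be the squared distance from $y_j$ to the span of $\{y_i:i\in A\}$. Put
$$
a_j=\frac{\mu_j}{\sigma_j\sqrt n},\qquad G_A=\sum_{i\in A}a_ia_i^{\mathrm T},\qquad h_j(A)=a_j^{\mathrm T}(I+G_{A\cup\{j\}})^{-1}a_j .
$$
Note that $h_j(A)$ does not depend on whether $j\in A$. Write $G$ for the sum over all genes, and define the effective number of factors
$$
\rho=\operatorname{tr}G(I+G)^{-1}\le\operatorname{rank}M.
$$
The ridge regression and Sherman–Morrison formulas give
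$$
\min_b\Big\{\sigma_j^2+\sum_ib_i^2\sigma_i^2+\frac1n\Big|\mu_j-\sum_ib_i\mu_i\Big|^2\Big\}=\frac{\sigma_j^2}{1-h_j(A)}, \tag{2.1}
$$
where $b$ is supported on $A\setminus\{j\}$. Thus $h_j(A)$ is the efficiency lost by using the genes in $A$ in place of the factors. Since $G_A\preceq G$,
$$
\sum_{j\in A}h_j(A)=\operatorname{tr}G_A(I+G_A)^{-1}\le\rho. \tag{2.2}
$$

The first lemma gives validity, and the second gives efficiency.

**Lemma 2.1.** *Let $0<\delta\le1/10$ and $0<u\le1$. If a random subspace $\mathcal V$ is independent of $\varepsilon_j$ and $\dim\mathcal V+1\le\delta^2n$, then for every $M$,*
$$
P\{\operatorname{dist}(y_j,\mathcal V)^2\le ue^{-5\delta}nS_j^2\}\le u^{(1-\delta^2)n/2}e^{-2\delta n}.
$$

**Lemma 2.2.** *For a fixed set $A$ and $j\notin A$,*
$$
\mathbb E\min\{1,nS_j^2/R_j(A)\}\ge1-h_j(A)-3/\sqrt n.
$$
*For a fixed subspace $\mathcal V$ with $\operatorname{dist}(\mu_j,\mathcal V)^2\le ns\sigma_j^2$,*
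$$
\mathbb E\min\{1,nS_j^2/\operatorname{dist}(y_j,\mathcal V)^2\}\ge(1+s)^{-1}-3/\sqrt n.
$$

We cannot regress on all the other genes when $m>n$. The third lemma finds a small set that serves nearly all genes at once, even after some of its members are deleted at random. It rests on a sampling identity for leverages like that of Cohen et al. (2015).

**Lemma 2.3.** *Let $\delta>0$ and $0<\pi\le1$. There is a random set $T$, including genes independently, with the following property. If $T'$ retains each member of $T$ independently with probability $\pi$, and $g_j=\mathbb E\,h_j(T')$, then*
$$
\sum_j(g_j-\delta)_++\delta\,\mathbb E|T|\le\rho/\pi.
$$

## 3. The Number of Lost Genes

For $s\ge0$ and $0\le x<1$, set $J_s(x)=0$ if $x\le s/(1+s)$, and otherwise
$$
J_s(x)=\frac{1+s-t^2}{2}-\log t-\frac12\log(1-x),\qquad t=\frac{\sqrt{sx}+\sqrt{sx+4}}2 .
$$
Define
$$
\Lambda(\gamma,s)=\min_{0\le x\le1-e^{-2\gamma}}\Big\{J_s(x)+\frac\gamma2+\frac14\log(1-x)\Big\}. \tag{3.1}
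$$
Both functions are continuous.

**Theorem 3.1.** *Let $n\to\infty$, with $m\ge n$, $1\le r=o(n)$ and $(\log m)/n\to\gamma\in[0,\infty)$. Let $\eta\to0$ with $\log(1/\eta)=o(n)$, and fix $0<\theta<1$.*

*(a) If $\gamma=0$, then $|L-r/(1-\theta)|\le1+o(r)$.*

*(b) If $\theta<e^{-2\gamma}$, then $(1-o(1))r\le L=O(r)$.*

*(c) If $\theta>e^{-2\gamma}$, then $L=m^{\Lambda/\gamma+o(1)}$, where $\Lambda=\Lambda(\gamma,1/\theta-1)$ satisfies $0<\Lambda<\gamma/2$.*

We give two estimators and then two lower bounds.

### 3.1. The Large-Sample Case

Searching over all sets of the size given by Lemma 2.3 would cost each gene about $r\log m$ degrees of freedom. We avoid this by sharing the cost of the search among the genes. The weight update below resembles the promotion step of Littlestone (1988).

Fix $0<\delta\le1/10$ with $n\ge10/\delta^3$, and put
$$
d=\lfloor\delta^2n\rfloor,\qquad F=\lceil1/\delta\rceil+1,\qquad \omega=e^{-\delta n}/m,\qquad\kappa=m^{-2/\{(1-\delta^2)n\}}.
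$$
Assign the genes independently and uniformly to $F$ folds, and treat each fold separately. The candidates for a fold are the sets $A$ of fewer than $d$ genes from outside it. Candidate $A$ starts with weight $m^{-|A|}$. Visit the genes $j$ of the fold in order of index:

1. Let $q_j$ be the least value such that the candidates with $R_j(A)\le q_j$ carry at least a fraction $\omega$ of the current total weight.
2. Report $\hat\sigma_j^2=e^{5\delta}q_j/(\kappa n)$.
3. Multiply the weight of every candidate with $R_j(A)<q_j$ by $e^{\delta n}$.

The estimator does not use $r$.

**Theorem 3.2.** *This estimator is $e^{-\delta n}$-conservative. If $\rho\le r$ and $1\le r\le\delta^3n/10$, then*
$$
\sum_{j=1}^m\Big(1-7\delta-\frac{\mathrm{eff}_j}{\kappa}\Big)_+\le r\Big(1+2\delta+\frac{2\log m}{\delta^3n}\Big).
$$

*Proof.* Condition on the folds and on all columns except $y_j$. This fixes the candidate subspaces and their weights when gene $j$ is visited. If $\hat\sigma_j^2<S_j^2$, then the candidates with $R_j(A)\le\kappa e^{-5\delta}nS_j^2$ carry at least a fraction $\omega$ of the weight. By Lemma 2.1 this fraction has expectation at most $e^{-2\delta n}/m=\omega e^{-\delta n}$. Markov's inequality gives the first claim.

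The total weight in a fold starts at no more than $(1+1/m)^m\le e$. By minimality of $q_j$, the candidates promoted in step 3 carry less than a fraction $\omega$ of it. Each visit therefore multiplies the total by at most $1+\omega e^{\delta n}=1+1/m$, so the total never exceeds $e^2$. Comparing this with the final weight of a single candidate $A$ gives, for every data set,
$$
\#\{j\text{ in the fold}:R_j(A)<q_j\}\le\frac{2+|A|\log m}{\delta n}. \tag{3.2}
$$

Take $T$ from Lemma 2.3 with $\pi=1-1/F$, independent of the data and the folds. Since $1/\pi\le1+\delta$,
$$
\sum_j(g_j-\delta)_+\le(1+\delta)r,\qquad \mathbb E|T|\le1.1\,r/\delta. \tag{3.3}
$$
We have $d\ge9r/\delta$, so $\operatorname{Var}|T|\le\mathbb E|T|\le d/8$. Chebyshev's inequality gives $P(|T|\ge d)\le1/d\le\delta/9$.

Let $A_j$ be the part of $T$ outside the fold of $j$. Then $\mathbb E\,h_j(A_j)=g_j$. Let $f_j$ be the probability that $|T|<d$ and $R_j(A_j)<q_j$. The set $A_j$ is the same for all genes in a fold. Hence (3.2), (3.3) and $F\le1.2/\delta$ give
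$$
\sum_jf_j\le\frac{F(2+\mathbb E|T|\log m)}{\delta n}\le\delta r+\frac{2r\log m}{\delta^3n}. \tag{3.4}
$$
Outside an event of probability at most $f_j+\delta/9$, we have $q_j\le R_j(A_j)$. Lemma 2.2, applied conditionally on $T$ and the folds, now yields
$$
\mathrm{eff}_j\ge\kappa e^{-5\delta}\,(1-g_j-3/\sqrt n-\delta/9-f_j)_+ .
$$
Since $3/\sqrt n\le0.3\delta$, it follows that
$$
(1-7\delta-\mathrm{eff}_j/\kappa)_+\le(g_j-\delta)_++f_j.
$$
Sum over $j$ and use (3.3) and (3.4). ∎

### 3.2. The Small-Sample Case

To exceed efficiency $m^{-2/n}$ we must use factors that show only as a slight excess of large correlations. We choose a subspace after whose removal no such excess remains. The criterion is a form of higher criticism (Donoho and Jin, 2004).

For independent $K\sim\chi^2_a(ns)$ and $K'\sim\chi^2_b$, where $ns$ is the noncentrality, write
$$
Q_s(x)=P\{K/(K+K')>x\}.
$$
In this subsection $n>2r$, $m\ge2$, $a=r$ and $b=n-2r$.

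Split the genes into two folds by fair coin tosses. For a fold $\mathcal I$, orthogonal $r$-dimensional subspaces $\mathcal V$ and $\mathcal W$, and $0<x<1$, let
$$
\mathcal N(\mathcal V,\mathcal W,x)=\#\{j\in\mathcal I:|P_{\mathcal W}y_j|^2>x\operatorname{dist}(y_j,\mathcal V)^2\},
$$
where $P_{\mathcal W}$ is the orthogonal projection. Choose $\hat{\mathcal V}$ to minimize, to within 1, the criterion
$$
\sup_{\mathcal W,x}\Big\{\sqrt{\mathcal N(\mathcal V,\mathcal W,x)}-\sqrt{mQ_0(x)/2}\Big\}. \tag{3.5}
$$
For gene $j$, let $\hat{\mathcal V}_j$ be the subspace computed from the fold that does not contain $j$.

**Theorem 3.3.** *For every $M$, the statistic $\sqrt{n-r}\,|z_j-\beta_j|/\operatorname{dist}(y_j,\hat{\mathcal V}_j)$ is stochastically no larger than $|t_{n-r}|$. If $\operatorname{rank}M\le r$, then for all $s>0$ and $0<x<1$,*
$$
\mathbb E\,\#\{j:\operatorname{dist}(\mu_j,\hat{\mathcal V}_j)^2>ns\sigma_j^2\}\le Cn^2\log m\;\frac{1+\sqrt{mQ_0(x)}}{Q_s(x)-Q_0(x)}.
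$$

*Proof.* Given the coins and the other fold, $\operatorname{dist}(y_j,\hat{\mathcal V}_j)^2/\sigma_j^2$ is noncentral $\chi^2_{n-r}$ and independent of $z_j$. This proves the first claim.

Fix a fold label. Each $\mathcal N$ is a sum of $m$ independent indicators, the $j$th depending on $y_j$ and its coin. We show that, with probability at least $1-1/m$,
$$
\sup_{\mathcal V,\mathcal W,x}\big|\sqrt{\mathcal N}-\sqrt{\mathbb E\mathcal N}\big|\le\Delta:=Cn\sqrt{\log m}. \tag{3.6}
$$
The argument is the usual Vapnik–Chervonenkis symmetrization. Let $\mathcal N'$ be computed from an independent copy of the data and coins. For fixed arguments,
$$
\mathbb E\big(\sqrt{\mathcal N'}-\sqrt{\mathbb E\mathcal N}\big)^2\le\operatorname{Var}\mathcal N/\mathbb E\mathcal N\le1,
$$
so $|\sqrt{\mathcal N'}-\sqrt{\mathbb E\mathcal N}|\le2$ with probability at least $3/4$. Also
$$
|\sqrt{\mathcal N}-\sqrt{\mathcal N'}|\le|\mathcal N-\mathcal N'|/\sqrt{\mathcal N+\mathcal N'},
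$$
with $0/0=0$. If each gene is swapped with its copy at random, Hoeffding's inequality shows that the right side exceeds $t$ with conditional probability at most $2e^{-t^2/2}$. The indicators are determined by signs of quadratic forms on $\mathbb R^n$. By Sauer's lemma they have at most $(2m+1)^{n^2}$ patterns on the $2m$ points. So the supremum in (3.6) exceeds $t+2$ with probability at most $\frac83(2m+1)^{n^2}e^{-t^2/2}$, which proves (3.6).

Work on this event. If $\mathcal V$ contains all the $\mu_j$, then $\mathbb E\mathcal N=mQ_0(x)/2$ for every $\mathcal W$ and $x$. Thus (3.5) is at most $\Delta$ at this $\mathcal V$, and at most $\Delta+1$ at $\hat{\mathcal V}$.

Now take any $\mathcal V$, and let $\ell(\mathcal V)$ count the genes, in both folds, with $\operatorname{dist}(\mu_j,\mathcal V)^2>ns\sigma_j^2$. Choose $\mathcal W$ to contain the projections of all the $\mu_j$ onto $\mathcal V^\perp$. The noncentral chi-squared law is stochastically increasing in its noncentrality, so
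$$
2\,\mathbb E\mathcal N(\mathcal V,\mathcal W,x)\ge mQ_0(x)+\ell(\mathcal V)\{Q_s(x)-Q_0(x)\}.
$$
Evaluate this deterministic inequality at $\mathcal V=\hat{\mathcal V}$. There, (3.6) gives $\sqrt{\mathbb E\mathcal N}\le\sqrt{mQ_0(x)/2}+2\Delta+1$. Hence
$$
\ell(\hat{\mathcal V})\{Q_s(x)-Q_0(x)\}\le C\Delta^2\{1+\sqrt{mQ_0(x)}\}.
$$
The failure of (3.6) adds at most 1 to the expected count. Add the bounds for the two folds. ∎

**Lemma 3.4.** *If $1\le a=o(n)$ and $b/n\to1$, then $-n^{-1}\log Q_s(x)\to J_s(x)$, uniformly on compact subsets of $[0,1)$. Moreover $J_s(x)>0$ for $x>s/(1+s)$.*

### 3.3. Lower Bounds

**Theorem 3.5.** *Let $n$, $m$, $r$ and $\theta$ be as in Theorem 3.1, and let $\eta\to0$ at any rate.*

*(i) If $k$ is an integer sequence with $r\le k\le m$ and $\limsup(1-r/k)<\theta$, then $L\ge(1-o(1))k$.*

*(ii) If $\gamma>0$ and $s>1/\theta-1$, then $L\ge\exp\{n\Lambda(\gamma,s)-o(n)\}$.*

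*Proof.* Fix an $\eta$-conservative estimator. In each part we bound the expected number of lost genes under a prior on the parameters.

(i) By the Schur–Horn theorem there is a $k\times k$ orthogonal projection $\Pi$ of rank $r$ with all diagonal entries $r/k$. Set all variances to 1. On the first $k$ genes let the rows of $M$ be independent $N(0,t\Pi)$, and set the other columns to zero. Then $\operatorname{rank}M\le r$, and on these genes the rows of $Y$ are $N(0,\Sigma)$ with $\Sigma=I+t\Pi$. Since
$$
(\Sigma^{-1})_{jj}=1-\frac t{1+t}\,\frac rk,
$$
we can choose $t$ and $v$ so that $(\Sigma^{-1})_{jj}<1/v\le1-r/k+1/n$.

Fix $j\le k$. Subtracting $v$ from the $j$th diagonal entry leaves $\Sigma$ positive definite. So does a further subtraction of small positive numbers from the other diagonal entries. The same law of $Y$ therefore arises from another Gaussian prior on $M$, with $\sigma_j^2=v$. Conservativeness under that prior gives
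$$
P\{\hat\sigma_j^2<(1-n^{-1/4})v\}\le\eta+2n^{-1/2}.
$$
Under the original prior, then, $S_j^2/\hat\sigma_j^2\le1-r/k+o(1)$ with probability $1-o(1)$, uniformly in $j\le k$. By Markov's inequality, $\mathrm{eff}_j<\theta$ with prior probability $1-o(1)$. Sum over $j\le k$.

(ii) We use the Hellinger method for sparse mixtures (see Cai and Wu, 2014). Take $a=1$ and $b=n-1$ in $Q_s$, and set
$$
\ell_*=\inf_{0\le x<1}\frac{1+\sqrt{mQ_0(x)}}{Q_s(x)},\qquad\ell=\frac{\ell_*}{n^2},\qquad\pi=\frac\ell m .
$$
Then $1\le\ell_*\le1+\sqrt m$. Put $x_1=1-e^{-2\gamma}$. For $x\ge x_1$ the ratio is at least $1/Q_s(x_1)$. Lemma 3.4 on $[0,x_1]$ therefore gives $\ell\ge\exp\{n\Lambda(\gamma,s)-o(n)\}$.

Draw $u$ uniformly from the unit sphere in $\mathbb R^n$. Draw the $\log\sigma_j$ independently and uniformly from $[-H,H]$. Call each gene *loaded* independently with probability $\pi$. Put $\mu_j=\pm\sigma_j\sqrt{ns}\,u$, with a fair sign, for loaded genes, and $\mu_j=0$ for the others. We compare this with the null prior, which has the same variances and $M=0$.

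The vectors $y_j/\sigma_j$ are independent of the variances, and $\log|y_j|=\log\sigma_j+\log|y_j/\sigma_j|$. Thus, for $H$ large enough, the log lengths are within $o(1)$ in total variation of independent uniform variables that are independent of the directions $y_j/|y_j|$. It suffices to compare directions.

Given $u$, the direction of a loaded gene has a density $f(x)$ relative to the uniform law, where $x$ is its squared inner product with $u$. The function $f$ is a positive mixture of functions $\cosh(c\sqrt x)$, so it is increasing. Consequently $f(x)\le Q_s(x)/Q_0(x)$.

By definition, $\ell Q_s\le n^{-2}(1+\sqrt{mQ_0})$. Treating the cases $mQ_0\le1$ and $mQ_0>1$ separately gives
$$
\ell\min\{1,\pi f(x)\}\le\min\Big\{\ell,\frac4{n^2Q_s(x)}\Big\}.
$$
For a loaded gene, $Q_s(x)$ is uniform on $[0,1]$. Let $\mathbb E_0$ denote expectation under the uniform law on the sphere. Using $(\sqrt{1+t}-1)^2\le\min\{|t|,t^2\}$, we get
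$$
\begin{aligned}
m\,\mathbb E_0\big(\sqrt{1-\pi+\pi f}-1\big)^2
&\le m\pi^2+\ell\,\mathbb E_0\big[f\min\{1,\pi f\}\big]\\
&\le\frac4{n^4}+\frac{4(1+\log\ell_*)}{n^2}\longrightarrow0 .
\end{aligned}
$$

Now condition on gene $j$ being loaded. By the last display, the other directions can be replaced by independent uniform directions at a cost of $o(1)$ in total variation. After averaging over $u$, the direction of $y_j$ is uniform too. So the conditional law of $Y$ is within $o(1)$ of the null law.

Under the null, $S_j^2=|y_j|^2/n$. Hence $\hat\sigma_j^2\ge|y_j|^2/n$ with probability $1-o(1)$ under both laws. For a loaded gene, $|y_j|^2/(nS_j^2)\to1+s$ in probability. Thus
$$
\mathbb E(\mathrm{eff}_j\mid j\text{ loaded})\le(1+s)^{-1}+o(1).
$$
Since $(1+s)^{-1}<\theta$, Markov's inequality shows that a loaded gene is lost with probability bounded away from zero. The expected number of loaded genes is $\ell$. ∎

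*Proof of Theorem 3.1.* For (a), apply Theorem 3.2 with $\delta\to0$ so slowly that $r+\log m+\log(1/\eta)=o(\delta^3n)$. Then $\kappa\to1$, and each lost gene contributes at least $1-\theta-o(1)$ to a sum that is at most $(1+o(1))r$. For the lower bound, use Theorem 3.5(i) with $k=\lfloor r/(1-\theta+\epsilon)\rfloor$ and let $\epsilon\downarrow0$.

For (b), fix $\delta$ so small that $1-7\delta-\theta/\kappa$ has a positive limit, and apply Theorem 3.2. The lower bound is Theorem 3.5(i) with $k=r$.

For (c), fix $0<s<1/\theta-1$, so that $s/(1+s)<x_1$. The objective in (3.1) decreases on $[0,s/(1+s)]$, so it has a minimizer $x\ge s/(1+s)$. There $t\ge\sqrt{1+s}$, which gives $J_s(x)\le J_0(x)-\frac12\log(1+s)$. By Lemma 3.4, $Q_0(x)=o(Q_s(x))$, and the bound in Theorem 3.3 is $\exp\{n\Lambda(\gamma,s)+o(n)\}$.

Use $\hat\sigma_j^2=e^{5\delta}\operatorname{dist}(y_j,\hat{\mathcal V}_j)^2/n$ with $\delta\to0$ slowly. This is $\eta$-conservative by Lemma 2.1. By Lemma 2.2,
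$$
\mathrm{eff}_j\ge(1+s)^{-1}-o(1)-P\{\operatorname{dist}(\mu_j,\hat{\mathcal V}_j)^2>ns\sigma_j^2\}.
$$
For a lost gene the last probability is bounded away from zero. Hence $L\le\exp\{n\Lambda(\gamma,s)+o(n)\}$. Let $s\to1/\theta-1$ here and in Theorem 3.5(ii).

Finally take $s=1/\theta-1$. On $[0,x_1]$, both $J_s(x)$ and $\gamma/2+\frac14\log(1-x)$ are nonnegative. They do not vanish together, because $1-\theta<x_1$. So $\Lambda>0$. The choice $x=1-\theta$ shows that $\Lambda\le\gamma/2+\frac14\log\theta<\gamma/2$. ∎

**Remark 3.6.** The lower bounds apply to every variance estimator that gives valid $t$-tests. Suppose $|z_j-\beta_j|/\hat\sigma_j$ is always stochastically no larger than $|t_\nu|$, with $\nu\to\infty$. Independence of $z_j$ and $Y$ gives
$$
P\{\hat\sigma_j^2\le(1-\epsilon)\sigma_j^2\}\,P\{|N(0,1)|>c\sqrt{1-\epsilon}\}\le P(|t_\nu|>c).
$$
Letting $\nu\to\infty$ and then $c\to\infty$ shows that the first factor tends to zero uniformly. After inflation by $1+o(1)$, the estimator is therefore $\eta$-conservative for some $\eta\to0$.

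## 4. Comparison with the Singular Value Decomposition

Let $\hat P$ project onto the first $r$ left singular vectors of $Y$. Any nonnegative assignment of degrees of freedom gives a variance estimate with
$$
\hat\sigma_j^2\ge|(I-\hat P)y_j|^2/n. \tag{4.1}
$$
This includes the rules of Gollob and Mandel, and the conservative estimator of Perry and Pillai.

**Theorem 4.1.** *Fix $0<\theta<1$. Let $n\to\infty$, $m/n\to\infty$ and $1\le r=o(n)$, and let all variances equal 1. There is $c_\theta>0$ such that, for all large $n$, every estimator satisfying (4.1) loses at least $c_\theta r\sqrt{m/n}$ genes for some $M$ of rank at most $r$.*

*Proof.* Put $s=4/\theta$ and $\ell=\lfloor c\sqrt{m/n}\rfloor$, with $c$ to be chosen. Take $r$ disjoint groups of $\ell$ genes. Give each gene in group $k$ the mean $\sqrt{ns}\,u_k$, where the $u_k$ are independent uniform unit vectors, and give the other genes mean zero. Then $M=\sqrt\lambda\sum_ku_kv_k^{\mathrm T}$, with $\lambda=\ell ns$ and orthonormal $v_k$.

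The joint law of the $u_k$ and $YY^{\mathrm T}$ is unchanged if the $v_k$ are replaced by a uniformly random orthonormal frame. Make this replacement, and condition on everything in $M$ except $v_k$. The Kullback–Leibler divergence of the law of $Y$ from the law with the $k$th term deleted is at most
$$
\log\mathbb E\,e^{\lambda v^{\mathrm T}v'}\le\frac{\lambda^2}{2(m-r+1)}\le c^2s^2n.
$$
Here $v$ and $v'$ are independent and uniform on the sphere in $\mathbb R^{m-r+1}$, and we have bounded the divergence by $\log(1+\chi^2)$.

With the term deleted, $u_k$ is independent of $\hat P$. Jensen's inequality, applied to the squared length of a standard normal vector, then gives $\mathbb E\exp(n|\hat Pu_k|^2/4)\le2^{r/2}$. The variational inequality for relative entropy yields, in the original model,
$$
\mathbb E|\hat Pu_k|^2\le4c^2s^2+2r/n .
$$

The noise matrix of the $r\ell$ grouped genes has expected squared operator norm at most $C(n+r\ell)$. So the average of $\mathbb E|\hat Py_j|^2/n$ over these genes is at most
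$$
2s(4c^2s^2+2r/n)+C(1/\ell+r/n)=8c^2s^3+o(1).
$$
For a grouped gene, $|y_j|^2/n\to1+s$ and $S_j^2\to1$ in probability. Hence $S_j^2/\hat\sigma_j^2\le1/s+o(1)$, unless $|\hat Py_j|^2>n$ or an event of probability $o(1)$ occurs. The average efficiency of the grouped genes is thus at most $\theta/4+8c^2s^3+o(1)$. This is below $\theta/2$ for small $c$. For some choice of the $u_k$, at least half of these genes are therefore lost. ∎

## 5. Estimating Variances in Applications: A Polynomial-Time Estimator

The estimators of Section 3 involve exhaustive searches. When $r\log m=o(n)$, a form of stepwise regression is enough. It combines the rescaling idea of Kelner et al. (2024), column selection by volume (Gu and Eisenstat, 1996), and the analysis of greedy regression by Barron et al. (2008).

Let $m\ge3$ and $d=\lfloor\delta^2n/\log m\rfloor$. Maintain a set $A_j$ for each gene, initially empty, and write $w_j^2=R_j(A_j)/n$. Sweep through the genes, doing the following for each $j$.

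1. Start with $D=\emptyset$. If some $i\in D$ has $R_i(D\setminus\{i\})<4nw_i^2$, delete it. Otherwise, if some $i\notin D\cup\{j\}$ has $R_i(D)>8nw_i^2$, add it. Repeat until neither move is possible. If $|D|$ ever reaches $d/2$, halt the whole algorithm.
2. Starting from $D$, run $\lfloor d/2\rfloor$ steps of forward selection for the regression of $y_j$ on the other genes.
3. If the resulting residual sum of squares is below $(1-\delta)nw_j^2$, replace $A_j$ by the selected set.

Stop when a sweep makes no replacement, and report $\hat\sigma_j^2=e^{5\delta}w_j^2$.

**Theorem 5.1.** *There are absolute constants $C,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $r\ge1$ and $n\ge C\delta^{-4}r\log m$. For every $M$, with probability at least $1-e^{-\delta n}$, we have $\hat\sigma_j^2\ge S_j^2$ for all $j$. If $\rho\le r$, then with probability at least $1-e^{-\delta^2n}$,*
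$$
\sum_{j=1}^m\Big(1-C\delta-\frac{S_j^2}{\hat\sigma_j^2}\Big)_+\le r,
$$
*and the number of arithmetic operations is polynomial in $n$, $m$ and $\log\Gamma$, where $\Gamma=2+\max_j|a_j|^2$.*

*Proof.* Every $A_j$ has fewer than $d$ members. There are at most $m^d\le e^{\delta^2n}$ possible pairs $(j,A_j)$. Lemma 2.1 with $u=1$ and a union bound give the first claim.

For $c\in\mathbb R^m$, put $\|c\|_*^2=\sum_ic_i^2\sigma_i^2+|Mc|^2/n$. With probability at least $1-e^{-\delta^2n}$,
$$
\Big|\frac{|Yc|^2}{n\|c\|_*^2}-1\Big|\le C\delta\quad\text{and}\quad\Big|\frac{S_j^2}{\sigma_j^2}-1\Big|\le C\delta \tag{5.1}
$$
for all $j$ and all $c\ne0$ with at most $d$ nonzero entries. Indeed, for fixed $c$ the variable $|Yc|^2$ is a scaled noncentral $\chi^2_n$ with mean $n\|c\|_*^2$. Its relative deviation exceeds $t\le1$ with probability at most $2e^{-nt^2/C}$, and the same holds for $S_j^2$. Take a $1/4$-net of the $\|\cdot\|_*$ unit sphere for each support. The nets have at most $(9m)^d\le e^{3\delta^2n}$ points in all, and they control the norm of a quadratic form up to a factor 2. A union bound proves (5.1). We work on this event.

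By (5.1), $w_i^2\ge(1-C\delta)\sigma_i^2$ at all times. By (5.1) and (2.1), for $i\in D$,
$$
R_i(D\setminus\{i\})\le(1+C\delta)\,n\sigma_i^2/\{1-h_i(D)\}.
$$
So when no deletion is possible, every $i\in D$ has $h_i(D)\ge1/2$, and (2.2) gives $|D|\le2r$. Thus $|D|\le2r+1<d/2$ throughout, and the algorithm does not halt early.

Each move in step 1 multiplies $\det(Y_D^{\mathrm T}Y_D)/\prod_{i\in D}(6nw_i^2)$ by at least $4/3$. This quantity starts at 1 and is at most $\Gamma^{2r+1}$ by Hadamard's inequality. Each $A_j$ is replaced at most $C\delta^{-1}\log\Gamma$ times. These two facts give the bound on the running time.

Consider the final sweep, in which the $w_i$ do not change. Fix $j$ and a vector $b$ with $b_j=0$, and put $K=\sqrt{8n}\sum_i|b_i|w_i$. Let $\xi_t$ be the residual after $t$ forward steps, and let $\alpha_t=|\xi_t|^2-|y_j-Yb|^2$. Step 1 ensures that every $y_i$ with $i\ne j$ lies within $\sqrt{8n}\,w_i$ of the current span. Forward selection takes the best step, so
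$$
|\xi_t^{\mathrm T}y_i|\le\sqrt{8n}\,w_i\,(\alpha_t-\alpha_{t+1})^{1/2}.
$$
Therefore
$$
|\xi_t|^2=\xi_t^{\mathrm T}(y_j-Yb)+\xi_t^{\mathrm T}Yb\le\tfrac12|\xi_t|^2+\tfrac12|y_j-Yb|^2+K(\alpha_t-\alpha_{t+1})^{1/2}.
$$
While $\alpha_t$ is positive, this gives $\alpha_{t+1}\le\alpha_t-\alpha_t^2/(4K^2)$. Hence $\alpha_t\le4K^2/t$. Since no replacement occurs and $\lfloor d/2\rfloor\ge32r/\delta^2$, the Cauchy–Schwarz inequality gives
$$
(1-\delta)w_j^2\le\frac{|y_j-Yb|^2}n+\delta\sum_ib_i^2w_i^2 \tag{5.2}
$$
whenever $b$ has at most $r/\delta$ nonzero entries.

Now define $\tilde G_A$ and $\tilde h_j(A)$ as in Section 2, with variances $\tau_i^2=\sigma_i^2+\delta w_i^2$. Since $\tilde G_A\preceq G$, inequality (2.2) still holds. Choose $A$ to maximize $(1-\delta)^{|A|}\det(I+\tilde G_A)$. Adding a gene $j$ to a set multiplies the determinant by $1/(1-\tilde h_j)$. So $\tilde h_j(A)\le\delta$ outside $A$ and $\tilde h_j(A)\ge\delta$ inside $A$. By (2.2),
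$$
|A|\le r/\delta,\qquad\sum_j(\tilde h_j(A)-\delta)_+\le r. \tag{5.3}
$$
In (5.2), use the minimizer of (2.1) for the variances $\tau_i^2$. With (5.1) this gives
$$
(1-\delta)w_j^2\le(1+C\delta)\,\frac{\sigma_j^2+\delta w_j^2}{1-\tilde h_j(A)}.
$$
Thus $S_j^2/\hat\sigma_j^2\ge1-\tilde h_j(A)-C\delta$, and (5.3) completes the proof. ∎

**Remark 5.2.** Conservative estimators also control the false discovery rate in finite samples. For $0<t<n/4$, the chi-squared lower tail bound shows that $\hat\sigma_j^2/(1-2\sqrt{t/n})\ge\sigma_j^2$ for all $j$, except with probability at most $m(\eta+e^{-t})$. Given the estimates, on this event, the corresponding normal $p$-values are independent and valid. The procedure of Benjamini and Hochberg (1995) at level $\alpha$ therefore has false discovery rate at most $\alpha+m(\eta+e^{-t})$.

## 6. Discussion

Valid tests with nearly the oracle's precision do not require that the latent factors be recoverable. When $n$ is large compared with $r+\log m$, they exist for all but a number of genes proportional to $r$, whatever the loadings and variances. Theorems 3.2 and 5.1 do not even require low rank, since they depend on $M$ only through $\rho$.

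These results count genes whose loss is appreciable. They do not estimate the sum of the vanishing losses over all $m$ genes. They also rely on normal errors that are independent across genes, and on the orthogonality $U^{\mathrm T}X=0$ in the model of Perry and Pillai. Correlated errors and confounding are not covered.

For the dimensions of AGEMAP, $m^{-2/n}$ is about $0.58$, so the transition in Theorem 3.1 falls in a range of practical interest. Our constants are too large to give useful guarantees at $n=36$, however, and we have not tested the estimators numerically. The main question left open is computational. We do not know whether the minimax count can be attained in polynomial time when $r+\log m\ll n\lesssim r\log m$.

## Appendix

*Proof of Lemma 2.1.* Condition on $\mathcal V$, and enlarge the span of $\mathcal V$ and $\mu_j$ to a subspace of dimension $d=\lfloor\delta^2n\rfloor$. The distance from $y_j$ to $\mathcal V$ is at least the distance from $\sigma_j\varepsilon_j$ to this subspace. So $\operatorname{dist}(y_j,\mathcal V)^2/(nS_j^2)$ is at least a variable $Z\sim\mathrm{Beta}((n-d)/2,d/2)$. For $x<1-d/n$, Lemma 2.2 of Dasgupta and Gupta (2003) gives
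$$
P(Z\le x)\le\Big(\frac{nx}{n-d}\Big)^{(n-d)/2}\Big(\frac{n(1-x)}d\Big)^{d/2}\le x^{(n-d)/2}\Big(\frac{en}d\Big)^{d/2}.
$$
Take $x=ue^{-5\delta}$, which is less than $1-\delta^2$. For $\delta\le1/10$ we have $(en/d)^{d/2}\le(e/\delta^2)^{\delta^2n/2}\le e^{0.3\delta n}$ and $5\delta(n-d)/2\ge2.4\delta n$. The bound follows. ∎

*Proof of Lemma 2.2.* Suppose $\zeta$ is normal with covariance a multiple of $I_n$, and $\mathbb E|\zeta|^2=nv$ with $v\ge1$. It may depend on $\varepsilon_j$. Both $Z_1=|\varepsilon_j|^2/n$ and $Z_2=|\zeta|^2/(nv)$ have mean 1 and variance at most $2/n$. Since
$$
\min\{1,Z_1/(vZ_2)\}\ge v^{-1}(1-|Z_1-1|-|Z_2-1|),
$$
we have $\mathbb E\min\{1,|\varepsilon_j|^2/|\zeta|^2\}\ge1/v-3/\sqrt n$.

For the first claim take $\zeta=(y_j-Yb)/\sigma_j$, with $b$ the minimizer in (2.1). For the second take $\zeta=\varepsilon_j+(I-P_{\mathcal V})\mu_j/\sigma_j$. In each case the squared distance in question is at most $\sigma_j^2|\zeta|^2$. ∎

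*Proof of Lemma 2.3.* For $t\in[0,1]^m$, let $T$ include gene $i$ with probability $t_i$. Each $g_j(t)=\mathbb E\,h_j(T')$ is continuous in $t$. The variable $h_j(T')$ is independent of the event $j\in T'$, so (2.2) gives
$$
\pi\sum_jt_jg_j(t)=\mathbb E\sum_{j\in T'}h_j(T')\le\rho .
$$
By Brouwer's theorem, the map that sends each $t_j$ to the point of $[0,1]$ nearest $t_j+g_j(t)-\delta$ has a fixed point. There $t_j=1$ if $g_j>\delta$, and $t_j=0$ if $g_j<\delta$. In every case $t_jg_j=(g_j-\delta)_++\delta t_j$. Sum over $j$. ∎

*Proof of Lemma 3.4.* By Cramér's theorem, $K'/n$ satisfies a large deviation principle with rate $(z-1-\log z)/2$. The variable $\sqrt{K/n}$ satisfies one on $[0,\infty)$ with rate $(u-\sqrt s)^2/2$. For its upper bound, use $|\sqrt K-\sqrt{ns}|\le|g|$ with $g\sim N(0,I_a)$, and $P(|g|\ge\sqrt a+t)\le e^{-t^2/2}$. For its lower bound, restrict the coordinate along the mean; the other coordinates contribute $o(n)$ to $K$ with probability tending to 1.

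The joint rate is convex and vanishes only at $(\sqrt s,1)$, where $u^2/(u^2+z)=s/(1+s)$. So the limit is zero for $x\le s/(1+s)$. For larger $x$ it is positive, and equals the minimum of the rate on the curve $u=t\sqrt x$, $z=t^2(1-x)$. On this curve the rate is
$$
\tfrac12(t^2-2t\sqrt{sx}+s-1)-\log t-\tfrac12\log(1-x).
$$
It is least when $t^2-t\sqrt{sx}=1$, where it equals $J_s(x)$. The convergence is locally uniform because the functions are monotone in $x$ and the limit is continuous. ∎
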